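# Actual Causes in Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized structural-equations models make it possible to apply the Halpern–Pearl definition of actual causality to ordinary differential equations. We determine which causes the definition finds there. For an analytic system and an effect described without negation, we show that (1) the causes are obtained by forward chaining in a finite Horn theory, so causation is transitive; (2) every cause can be verified by intervening on each dynamical variable at most once, at a single instant; (3) for polynomial systems, being a cause is decidable, and is P-complete at equilibria. We also find the exact order of a cause's influence on its effect. With negation, the decision problem is undecidable. Among the Denjoy–Carleman classes of smooth functions, the characterization holds in exactly the quasianalytic ones.

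## 1 Introduction

When a circuit fails or a population collapses, we want to know which features of its history were responsible. The best-known formal answer is the definition of actual causality due to Halpern and Pearl [2005] and modified by Halpern [2015]. A cause is a minimal set of variables that can be changed so as to falsify the effect, while some other variables are *frozen* at their actual values.

This definition was designed for structural-equations models (SEMs) with finitely many variables, but circuits and populations are usually described by ordinary differential equations (ODEs). Peters and Halpern [2021] bridged the gap with *generalized SEMs* (GSEMs). The GSEM of an ODE has a variable $X^t$ for each dynamical variable $X$ and time $t$, and the definition of causality applies to it directly.

What, then, are the causes in an ODE? Peters and Halpern check a few candidates in one circuit, and there are reasons to expect no tidy general answer. Already in finite SEMs, causation is not transitive and is NP-hard to recognize. With infinitely many variables, minimal sets need not exist. Moreover, choosing what to freeze becomes a nonlinear control problem. Consider the system

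$$\dot X=0,\qquad \dot Z_1=\dot Z_2=\dot Z_3=X,\qquad \dot Y=(Z_1-Z_2)(Z_1-Z_3)(Z_2-Z_3),$$

started at the origin. Changing $X$ at time 1 does nothing to $Y$. Freezing some of the $Z_k$ for all time does not help, since two of them will still be equal. Nevertheless, $X^1=0$ is a cause of $Y^2=0$: if we freeze $Z_1$ and $Z_2$ at two different instants between 1 and 2, then $Y$ moves.

We show that in analytic systems, such momentary freezes remove every cancellation. What remains is a finite combinatorial structure. Say that a set of dynamical variables *drives* another variable if moving them off the actual trajectory can change its derivative. Then the causes of the value of $Y^t$, other than $Y^t$ itself, are the minimal sets from which $Y$ can be derived by repeated driving, with each member taken at one arbitrary time before $t$. In particular, the timing of a cause is irrelevant, causation is transitive, and causes in polynomial systems can be found without solving the equations.

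Section 2 reviews the definitions. Section 3 gives the characterization and a quantitative refinement, and Section 4 considers complexity. Section 5 shows how much survives without analyticity, and Section 6 discusses related work. Proofs are in the appendix.

## 2 GSEMs for ODEs: a review

Let $D$ be a product of $n$ open intervals, and consider the system $\dot x=F(x)$, where $F:D\to\mathbb R^n$ is locally Lipschitz. The components $x_i$, for $i\in[n]=\{1,\dots,n\}$, are the *dynamical variables*. Fix a horizon $T$. The endogenous variables of the GSEM are the $X_i^t$ with $0<t\le T$; we call $X_i^t$ an *instant* of $x_i$. A *context* is an initial state $u\in D$. We assume that the solution $v$ with $v(0)=u$ exists on $[0,T]$. The *actual value* of $X_i^t$ is $v_i(t)$, and $v[\vec X]$ denotes the actual values of a set $\vec X$ of variables.

The allowed interventions are the finite compositions of *point interventions*, which set one variable $X_i^t$, and *interval interventions*, which prescribe $x_i$ on $(a,b)$ by a function continuous on $[a,b]$. Peters and Halpern's class $\mathcal I_{intervals}$ uses only constant functions. We allow more so that any stretch of the actual trajectory can be frozen. Our theorems hold equally for their class, since the proofs construct only point interventions.

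Given an intervention, choose *breakpoints* $0=t_0<\dots<t_l=T$ such that on each *piece* $(t_{k-1},t_k)$, every dynamical variable is either free throughout or prescribed throughout by one continuous function. An *outcome* is a trajectory starting at $u$ such that

- it agrees with the intervention;
- on each piece, the free variables satisfy their differential equations and are right-continuous at the left endpoint;
- at each breakpoint, the variables not intervened on are left-continuous.

There is at most one outcome. There may be none, if the solution leaves $D$.

A *primitive event* has the form $X_i^t=c$, and an *event* is a finite Boolean combination of primitive events. An event is *negation-free* if it uses only $\wedge$ and $\vee$. A *variation* of $\vec X$ is an allowed intervention of the form $\vec W\gets v[\vec W];\,\vec X\gets\vec x'$. It *freezes* the variables in $\vec W\setminus\vec X$.

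**Definition 2.1** [Halpern 2015; Peters and Halpern 2021]**:** $\vec X=\vec x$ is an *actual cause* of $\varphi$ if

- **AC1.** $\vec X=\vec x$ and $\varphi$ are true of $v$;
- **AC2.** some variation of $\vec X$ has an outcome in which $\varphi$ is false;
- **AC3.** no proper subset of $\vec X$ satisfies AC1 and AC2.

A variation as in AC2 is a *witness*. We consider only effects $\varphi$ that are true of $v$. Since AC1 determines $\vec x$, we often just call $\vec X$ a cause.

## 3 Causes in analytic systems

### 3.1 The characterization

**Definition 3.1:** A set $A\subseteq[n]$ *drives* $j$ if $F_j(x)\ne F_j(v(t))$ for some $t\in[0,T]$ and some $x\in D$ that agrees with $v(t)$ outside $A$. A set is *closed* if it drives no index outside itself. The *closure* $\mathrm{cl}(A)$ is the least closed set containing $A$.

Driving is monotone in $A$, so $\mathrm{cl}(A)$ exists and is obtained by repeatedly adding driven indices. This is forward chaining with the Horn clauses "$A$ implies $j$". The clauses depend on the context. The empty set is always closed.

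For a set $\vec X$ of endogenous variables, let $\vec X_{<t}=\{i: X_i^s\in\vec X\text{ for some }s<t\}$, and let

$$\mathrm{Reach}(\vec X)=\vec X\cup\{X_j^t: j\in\mathrm{cl}(\vec X_{<t})\}.$$

Say that $\vec X$ *undermines* a negation-free event $\varphi$ if $\varphi$ becomes false when each primitive event about a variable in $\mathrm{Reach}(\vec X)$ is replaced by *false*, and each other primitive event by its actual truth value.

**Theorem 3.2:** *Suppose that $F$ is analytic and $\varphi$ is negation-free. Then $\vec X$ is a cause of $\varphi$ if and only if it is a minimal set that undermines $\varphi$. Moreover, each cause has witnesses with $\vec x'$ arbitrarily close to $v[\vec X]$ in which $\vec X\cup\vec W$ contains at most one instant of each dynamical variable.*

The main step is to show that, after a change to the variables in $A$, the states attainable by freezing fill out an open set in all the coordinates of $\mathrm{cl}(A)$. A freeze offers no choice of value. The extra dimensions come from the choice of its time.

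**Corollary 3.3:** *Suppose that $F$ is analytic.*

*(a) The causes of $X_j^t=v_j(t)$ are $\{X_j^t\}$ and the sets $\{X_i^{s_i}:i\in A\}$, where $A$ is minimal with $j\in\mathrm{cl}(A)$ and the times $s_i\in(0,t)$ are arbitrary.*

*(b) If $\vec X$ is a cause of a primitive event $Y=y$, and $Y=y$ is a cause of a negation-free $\varphi$, then a nonempty subset of $\vec X$ is a cause of $\varphi$. In particular, causation between primitive events is transitive.*

*(c) Draw an edge $i\to j$ when $\partial F_j/\partial x_i\not\equiv0$. For all contexts outside a set of measure zero, $\mathrm{cl}(A)$ is the set of vertices reachable from $A$.*

Thus, in a generic context, the causes of a primitive event are single instants, and they can be read off a graph. Conjunctive causes of such an event occur only in special contexts, such as equilibria.

### 3.2 Examples

**Example 3.4:** The circuit considered by Peters and Halpern has equations $\dot Q=K$ and $\dot K=V/L-Q/(LC)$, where $V$, $C>0$, and $L>0$ have derivative zero. In their context, $Q^0=K^0=0$ and $V^0=C^0=L^0=2$. Here $\{K\}$ drives $Q$, and each of $\{Q\},\{V\},\{C\},\{L\}$ drives $K$. So every earlier instant of every variable is a cause of the value of $Q^t$. This includes $K^{t-2\pi}$, although changing the current half a period earlier, and doing nothing else, has no effect on $Q^t$.

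At an equilibrium with $Q=VC\neq0$, the set $\{L\}$ is closed. There the inductance is not part of any cause of the value of $Q^t$. ∎

The next example shows that the number of interventions in Theorem 3.2 cannot be reduced.

**Example 3.5:** Let $\dot x_1=1$ and $\dot x_k=\cos x_1$ for $2\le k\le n$. Let $t=s+2\pi$, and let $\varphi$ be $\bigvee_{k=1}^n (X_k^t=v_k(t))$. Then $\{X_1^s\}$ is a cause of $\varphi$. A witness cannot freeze $x_1$ in $(s,t]$, since $X_1^t$ would then have its actual value. So $\cos x_1$ integrates to zero over $[s,t]$, and the witness must freeze each of the other $n-1$ dynamical variables. ∎

One motivation for GSEMs was to avoid choosing a timestep. In fact, a discretization can give the wrong causes for every timestep.

**Example 3.6:** Let $\dot x_1=-x_2$, $\dot x_2=x_1$, $\dot x_3=0$, and $\dot x_4=(x_1^2+x_2^2-1)x_3$, with context $(1,0,0,0)$. The minimal sets whose closure contains 4 are $\{4\}$, $\{1,3\}$, and $\{2,3\}$. So no set of instants of $x_3$ is a cause of $X_4^t=0$. But in the SEM given by Euler's method with step $\epsilon$, we have $x_1^2+x_2^2=(1+\epsilon^2)^k$ after $k$ steps. There a single instant of $x_3$ is a cause, however small $\epsilon$ is. ∎

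### 3.3 The size of an effect

An equality is falsified by an arbitrarily small change, so it is natural to ask how large a change a cause can produce.

Call a nonzero multi-index $\alpha\in\mathbb N^n$ *active for $k$* if $\partial^\alpha F_k(v(r))\ne0$ for some $r\in[0,T]$. A *derivation* of $j$ from $A$ is a finite rooted tree, labeled by indices, whose root is labeled $j$ and whose leaves have labels in $A$. We require that each internal node labeled $k$ have exactly $\alpha_i$ children labeled $i$, for all $i$, for some $\alpha$ active for $k$. Let $d_j(A)$ be the least number of leaves in such a derivation, or $\infty$ if there is none. For example, if $\dot x_1=0$, $\dot x_2=x_1^2$, and $\dot x_3=x_2^2$ with context $0$, then $d_3(\{1\})=4$.

**Theorem 3.7:** *Suppose that $F$ is analytic, $j\in\mathrm{cl}(A)$, and $\vec X=\{X_i^{s_i}:i\in A\}$ with all $s_i<t$. Let $\Delta(\delta)$ be the supremum of $|x_j(t)-v_j(t)|$ over the outcomes of all variations of $\vec X$ whose values $\vec x'$ are within $\delta$ of $v[\vec X]$. Then $d=d_j(A)$ is finite, and $\Delta(\delta)=\Theta(\delta^{d})$ as $\delta\to0$.*

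This identifies the causes of effects that are specified only up to a tolerance. Suppose that alternative values must lie within $\delta$ of the actual ones, and that the effect is $|X_j^t-v_j(t)|\le\delta^\kappa$ for a fixed non-integer $\kappa>0$. For all sufficiently small $\delta$, a given set $\{X_i^{s_i}:i\in A\}$ with all $s_i<t$ is then a cause exactly when $A$ is minimal with $d_j(A)<\kappa$.

## 4 Computing causes

We now take $F$ to be polynomial with rational coefficients, given as a list of monomials with exponents in unary. An instance of the *causality problem* consists of $F$, a rational context whose solution exists on $[0,T]$, a finite set $\vec X$, and an event $\varphi$, where all times are rational. We must decide whether $\vec X$ is a cause of $\varphi$.

In the *negation-free* problem, $\varphi$ is negation-free and each of its primitive events says that a variable has its actual value. These values may be irrational, and are not part of the input.

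**Theorem 4.1:** *The negation-free causality problem is decidable in exponential time. Restricted to contexts that are equilibria, it is P-complete.*

By comparison, recognizing causes is NP-hard in finite SEMs with binary variables [Halpern 2015]. Negation changes the picture, because a witness may then have to hit a value exactly.

**Theorem 4.2:** *The causality problem is undecidable for effects that are negations of conjunctions of primitive events with integer values, even if the context is an equilibrium and $T=2$.*

## 5 Beyond analytic systems

Peters and Halpern observe that in infinite models, a set satisfying AC1 and AC2 need not contain a cause. This can happen for ODEs. Take $\dot X=1$ and $\dot Y=X^2$, with context $0$ and effect $Y^1\ne0$. A set of instants of $X$ in $(0,1)$ satisfies AC2 exactly when it omits only finitely many of them, so none is minimal.

For a large class of effects, however, the problem does not arise. Call a property of trajectories *topologically closed* if the trajectories satisfying it form a closed set under pointwise convergence. Negation-free events have this property. So do safety requirements such as "$Q^t\le6$ for all $t$", to which Definition 2.1 applies unchanged.

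**Theorem 5.1:** *Suppose that $F$ is locally Lipschitz, each outcome stays in a compact subset of $D$, and $\varphi$ is topologically closed. Then every set satisfying AC1 and AC2 contains a finite cause. In particular, all causes are finite.*

Transitivity and the bound on the size of causes need more than smoothness, and we can say how much more. Let $\mu=(\mu_k)$ be a nondecreasing log-convex sequence with $\mu_0=1$. The *Denjoy–Carleman class* $C^\mu$ consists of the smooth functions $f$ such that, on each compact set, there is a $c$ with $|\partial^\alpha f|\le c^{|\alpha|+1}|\alpha|!\,\mu_{|\alpha|}$ for all $\alpha$. Taking $\mu_k\equiv1$ gives the analytic functions. The class is *quasianalytic* if each of its functions on a connected open set is determined by its Taylor series at any one point.

We use two standard facts [Komatsu 1980; Kriegl, Michor, and Rainer 2009]. First, $C^\mu$ contains the analytic functions and is closed under sums, products, composition, and solving ODEs. Second, if $C^\mu$ is not quasianalytic, then it contains a nonzero compactly supported function on $\mathbb R$.

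**Theorem 5.2:** *The following are equivalent:*

*(a) $C^\mu$ is quasianalytic;*

*(b) the conclusions of Theorem 3.2 hold for all $F$ in $C^\mu$;*

*(c) causation between primitive events is transitive for all $F$ in $C^\mu$;*

*(d) for $F$ in $C^\mu$, the size of a cause of a primitive event is bounded by a function of $n$.*

## 6 Related work

The closest work is that of Peters and Halpern [2021], whose model and definition we use. Halpern and Peters [2022] axiomatize GSEMs. The failure of minimality with infinitely many variables was already noted by Halpern and Pearl [2005]. Khan, Mehmood, and Zilles [2026] study actual causes under continuous change with a different definition, in which causes are discrete actions. Boeken and Mooij [2026] develop graphical methods for stochastic differential equations, at the level of distributions rather than actual causes. We know of no earlier characterization of Halpern–Pearl causes in ODEs.

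Hitchcock [2001] discusses failures of transitivity, and Halpern [2016] gives sufficient conditions for transitivity of but-for causes in finite SEMs. The idea that a finely described effect has many causes is familiar from Lewis [2000].

For mass-action kinetics around the zero state, our closure is Vol'pert's [1972] indexing of the species that can be produced, and closed sets are the complements of siphons [Angeli, De Leenheer, and Sontag 2007]. There, cancellation is excluded by positivity. In structural controllability [Lin 1974], it is excluded by taking generic coefficients. We assume neither.

Our proofs adapt three tools from geometric control: gaining one dimension per switching time [Krener 1974], weighted homogeneous approximation [Hermes 1991], and ball–box estimates [Bellaïche 1996]. The weights are least-cost derivations in the sense of Knuth [1977]. Using periodic functions to force integrality, as in Theorem 4.2, goes back to Richardson [1968].

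## 7 Conclusion

In the GSEM of an ODE, the definition of actual causality quantifies over a continuum of variables and over all ways of freezing them. For analytic systems and negation-free effects, this reduces to forward chaining on the dynamical variables. Intransitivity, dependence on timing, and causes with many instants therefore require either a different kind of effect or a non-analytic mechanism, such as a threshold. Hybrid automata have such thresholds built in, and characterizing their causes remains open.

## A Proofs

We work with the deviation $y=x-v(t)$, which satisfies

$$\dot y=g(t,y),\qquad g(t,y)=F(v(t)+y)-F(v(t)).$$

Freezing sets a coordinate of $y$ to 0. Let $E_A=\{y:y_i=0\text{ for }i\notin A\}$, let $\pi_A$ be the coordinate projection onto $E_A$, and let $|\cdot|$ be the maximum norm.

Extend $v$ to an open interval containing $[0,T]$. Then $g$ is defined on an open set $\Omega$ whose slices at fixed $t$ are boxes containing 0, and $g(t,0)=0$. A set $A$ drives $j$ exactly when $g_j(t,y)\ne0$ for some $t\in[0,T]$ and $y\in E_A$. Beyond these facts, Lemmas A.1–A.3 use only the following property.

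> **(Q)** $g$ is smooth, and if $A$ drives $j$, then the restriction of $g_j$ to $\Omega\cap(\mathbb R\times E_A)$ has a nonzero Taylor series at every point.

Since $\Omega\cap(\mathbb R\times E_A)$ is connected, (Q) holds whenever $g$ is analytic.

**Lemma A.1:** *If $B$ is closed, then $E_B$ is invariant under the flow. In every outcome of a variation of $\vec X$, the variables outside $\mathrm{Reach}(\vec X)$ have their actual values.*

**Proof:** If $B$ is closed and $k\notin B$, then $g_k(r,\pi_By)=0$. Hence, with $L$ a local Lipschitz constant,

$$|g_k(r,y)|\le L\,|y-\pi_By|.\tag{1}$$

The first claim follows from Gronwall's inequality.

Now suppose that $X_j^t\notin\mathrm{Reach}(\vec X)$. Let $B=\mathrm{cl}(\vec X_{<t})$, so that $j\notin B$, and make $t$ a breakpoint. Consider a piece $(a,b)$ with $b\le t$ and $y(a)\in E_B$; the first piece is one such. Prescribed coordinates outside $B$ are frozen, so they vanish on $(a,b)$. Free coordinates outside $B$ start at 0, and their derivatives are bounded by (1). By Gronwall's inequality, $y\in E_B$ on $(a,b)$.

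If $k\notin B$ and $X_k^b\notin\vec X$, then $y_k$ is either frozen or left-continuous at $b$, so $y_k(b)=0$. When $b<t$, this applies to all $k\notin B$, and we continue with the next piece. When $b=t$, it applies to $k=j$. ∎

Choose $\rho>0$ and $L$ such that $[0,T]\times\{|y|\le\rho\}\subseteq\Omega$ and $|g(t,y)|\le L|y|$ on this set. Fix $0<\delta\le\rho e^{-LT}$, and call a state $y$ at time $t$ *small* if $|y|<\delta e^{Lt}$. Smallness is preserved by the flow, by freezing, and by setting coordinates to values in $(-\delta,\delta)$. So all the trajectories constructed in the next two lemmas exist up to time $T$.

**Lemma A.2:** *Let $B=\mathrm{cl}(A)$ and $0<s<s'\le T$. Let $O$ be a nonempty open subset of $E_A$ whose points are small at time $s$. Consider the trajectories that start in $O$ at time $s$, and in which each coordinate in $B\setminus A$ is frozen at exactly one instant in $(s,s')$. Their states at time $s'$ include a nonempty open subset of $E_B$.*

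**Proof:** By Lemma A.1, we may restrict the system to $E_B$. Fix $a\in O$. We rescale around $(s,a)$ so that the system becomes triangular in the limit.

*Step 1: weights.* For $j\in B\setminus A$, write the Taylor series of $g_j$ at $(s,a)$ as $\sum c_{jk\alpha}(t-s)^k(y-a)^\alpha$, where $\alpha\in\mathbb N^B$. We claim that there are positive integers $w_i$, $i\in B$, such that

$$w_i=1\quad(i\in A),\qquad w_j=1+\min\{k+\alpha\cdot w: c_{jk\alpha}\ne0\}\quad(j\in B\setminus A).\tag{2}$$

Start with $w=1$ on $A$ and $w=\infty$ on $B\setminus A$, and iterate (2), taking $0\cdot\infty=0$. The iterates are nonincreasing in $\{1,2,\dots,\infty\}$, so they stabilize at a solution.

Let $C\supseteq A$ be the set of indices of finite weight. If $C$ drove some $j\in B\setminus C$, then (Q) at $(s,a)$ would give a coefficient $c_{jk\alpha}\ne0$ with $\alpha$ supported in $C$, so $w_j$ would be finite. Also, $C$ drives nothing outside the closed set $B$. Thus $C$ is closed, and $C=B$.

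*Step 2: rescaling.* For $\lambda>0$, put $t=s+\lambda\tau$ and $y_i=a_i+\lambda^{w_i}\xi_i$. The system becomes

$$\frac{d\xi_j}{d\tau}=G_j(\lambda,\tau,\xi):=\lambda^{1-w_j}\,g_j\big(s+\lambda\tau,\ (a_i+\lambda^{w_i}\xi_i)_{i\in B}\big).$$

By (2) and Taylor's theorem in $\lambda$, the function $G$ extends smoothly to $\lambda=0$. For $i\in A$, the function $G_i(0,\cdot,\cdot)$ is constant. For $j\in B\setminus A$,

$$G_j(0,\tau,\xi)=P_j(\tau,\xi):=\sum_{k+\alpha\cdot w=w_j-1}c_{jk\alpha}\tau^k\xi^\alpha .$$

This is a nonzero polynomial, and it involves only $\tau$ and coordinates of weight less than $w_j$. Since $a_j=0$, freezing $x_j$ sets $\xi_j$ to 0.

*Step 3: the limit system.* Take $\lambda=0$. List $B\setminus A$ as $j_1,\dots,j_m$ in order of nondecreasing weight, and let $A_q=A\cup\{j_1,\dots,j_q\}$. The coordinates in $A_q$ form a self-contained triangular system, whose flow is defined for all $\tau$.

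Start at $\xi(0)=z\in E_A$, and freeze $\xi_{j_q}$ at time $r_q$, where $0=r_0<r_1<\dots<r_m<1$. Define

$$\Psi_q(z,r_1,\dots,r_q)=\xi_{A_q}(1).$$

We show by induction on $q$ that $\Psi_q$ has a nonsingular Jacobian at some point. The map $\Psi_0$ is a translation.

Suppose that $\Psi_{q-1}$ is nonsingular on a nonempty open set $U$. For $r\in(r_{q-1},1)$, the state $\xi_{A_{q-1}}(r)$ is obtained from $\xi_{A_{q-1}}(1)$ by flowing backward, which is a diffeomorphism. So, for parameters in $U$, the map

$$(z,r_1,\dots,r_{q-1},r)\mapsto(r,\xi_{A_{q-1}}(r))$$

is a local diffeomorphism. Its image is open, so the nonzero polynomial $P_{j_q}$ does not vanish identically on it. Choose parameters in $U$ and a time $r_q$ with $P_{j_q}(r_q,\xi_{A_{q-1}}(r_q))\ne0$. Now

$$\xi_{j_q}(1)=\int_{r_q}^1P_{j_q}(\tau,\xi_{A_{q-1}}(\tau))\,d\tau,$$

and $\xi_{A_{q-1}}$ does not depend on $r_q$. Hence the Jacobian of $\Psi_q$ is block triangular. Its diagonal blocks are the Jacobian of $\Psi_{q-1}$ and the nonzero number $-P_{j_q}(r_q,\xi_{A_{q-1}}(r_q))$. This completes the induction.

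*Step 4: the original system.* For general $\lambda$, the map $(z,r_1,\dots,r_m)\mapsto\xi(1)$ is a composition of flows of $G$ and coordinate projections. It is therefore defined and jointly smooth for $\lambda$ near 0 and parameters near the point found in Step 3.

Take $\lambda>0$ so small that the Jacobian at this point is still nonsingular, $s+\lambda<s'$, and $a+\lambda z\in O$ for all $z$ near the chosen value. By the inverse function theorem, the states attained at time $s+\lambda$ include a nonempty open subset of $E_B$. The flow carries this set to an open subset of $E_B$ at time $s'$. ∎

**Lemma A.3:** *Let $\vec X$ be finite, let $\Pi$ be a finite set of primitive events about variables in $\mathrm{Reach}(\vec X)$, and let $\delta>0$. Some variation of $\vec X$, with $\vec W$ finite and $|\vec x'-v[\vec X]|<\delta$, has an outcome that falsifies every event in $\Pi$. If no $X_i^s\in\vec X$ has $i\in\mathrm{cl}(\vec X_{<s})$, then $\vec X\cup\vec W$ can be taken to contain at most one instant of each dynamical variable.*

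**Proof:** We may assume that $\delta\le\rho e^{-LT}$. Let $s_1<\dots<s_l$ be the times occurring in $\vec X$ or $\Pi$. Put

$$B_0=\emptyset,\qquad A_k=B_{k-1}\cup\{i:X_i^{s_k}\in\vec X\},\qquad B_k=\mathrm{cl}(A_k).$$

Then $B_{k-1}=\mathrm{cl}(\vec X_{<s_k})$, and $X_j^{s_k}\in\mathrm{Reach}(\vec X)$ exactly when $j\in A_k$.

Suppose inductively that there is a nonempty open set of small states in $E_{B_{k-1}}$, each of which is attained as the left limit at $s_k$ by interventions that falsify all earlier events in $\Pi$. For $k=1$, the set $\{0\}=E_\emptyset$ will do.

At time $s_k$, give the variables of $\vec X$ arbitrary deviations in $(-\delta,\delta)$. The resulting states form a nonempty open subset of $E_{A_k}$. Each event of $\Pi$ at time $s_k$ defines a hyperplane in $E_{A_k}$. Remove these finitely many hyperplanes. If $k<l$, apply Lemma A.2 on $(s_k,s_{k+1})$ to continue the induction. If $k=l$, choose any remaining state.

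A coordinate is frozen only when it first enters the chain $B_0\subseteq A_1\subseteq B_1\subseteq\cdots$. Under the additional hypothesis, the same is true of the coordinates set by $\vec X$. So each coordinate is intervened on at most once. ∎

**Theorem 3.2:** *If $F$ is analytic and $\varphi$ is negation-free, the causes of $\varphi$ are the minimal sets that undermine it. Each has witnesses with arbitrarily small changes that use at most one instant of each dynamical variable.*

**Proof:** We make three observations.

1. If $\vec X$ satisfies AC2, then it undermines $\varphi$. This follows from Lemma A.1, since $\varphi$ is monotone in its primitive events.
2. If $\vec X$ is finite and undermines $\varphi$, then it satisfies AC2. To see this, apply Lemma A.3 to the primitive events of $\varphi$ about variables in $\mathrm{Reach}(\vec X)$, and Lemma A.1 to the others.
3. Every set that undermines $\varphi$ has a finite subset that does. Indeed, $\varphi$ mentions finitely many variables, and each variable in $\mathrm{Reach}(\vec X)$ is reached from at most $n$ members of $\vec X$.

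Thus a set with either property, satisfying AC2 or undermining $\varphi$, contains a finite set with both. It follows that the two properties have the same minimal sets, and that these are finite.

If $X_i^s\in\vec X$ and $i\in\mathrm{cl}(\vec X_{<s})$, then deleting $X_i^s$ does not change $\mathrm{Reach}(\vec X)$. So a cause has no such member, and Lemma A.3 supplies the required witnesses. ∎

**Proof of Corollary 3.3:** A set undermines $X_j^t=v_j(t)$ exactly when it reaches $X_j^t$. This gives (a).

For (b), let $Y=X_j^t\in\mathrm{Reach}(\vec X)$. Then $j\in\mathrm{cl}(\vec X_{<t'})$ for all $t'>t$, so $\mathrm{Reach}(\{Y\})\subseteq\mathrm{Reach}(\vec X)$. Hence the finite set $\vec X$ undermines $\varphi$, and contains a minimal set that does. That set is nonempty, since $\mathrm{Reach}(\emptyset)=\emptyset$.

For (c), the zeros of the finitely many nonzero analytic functions $\partial F_j/\partial x_i$ form a set of measure zero. If $u$ is outside this set, then $A$ drives $j$ exactly when there is an edge from $A$ to $j$. ∎

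**Theorem 3.7:** *If $F$ is analytic and $j\in\mathrm{cl}(A)$, then $d_j(A)<\infty$ and $\Delta(\delta)=\Theta(\delta^{d_j(A)})$.*

**Proof:** Write $B=\mathrm{cl}(A)$ and $d_k=d_k(A)$. By analyticity, a set drives $k$ exactly when it contains the support of a multi-index active for $k$. Hence $d_k$ is finite exactly for $k\in B$, and $d_k=1$ for $k\in A$. By Lemma A.1, we may restrict to $E_B$.

If $\alpha\in\mathbb N^B$ is active for $k$, then $\alpha\cdot d\ge d_k$, since we can join optimal derivations under a new root. Substituting $y_k=\delta^{d_k}\xi_k$ therefore gives a system

$$\dot\xi_k=H_k(\delta,r,\xi):=\delta^{-d_k}g_k\big(r,(\delta^{d_i}\xi_i)_{i\in B}\big)$$

that extends smoothly to $\delta=0$, where

$$H_k(0,r,\xi)=\sum_{\alpha\cdot d=d_k}\frac{\partial^\alpha F_k(v(r))}{\alpha!}\,\xi^\alpha.\tag{3}$$

*Upper bound.* Let $N(y)=\max_k|y_k|^{1/d_k}$. For some $\delta_0>0$ and $K$, we have $|H|\le K$ on $[0,\delta_0]\times[0,T]\times\{|\xi|\le1\}$. Taking $\delta=N(y)$ shows that $|g_k(r,y)|\le KN(y)^{d_k}$ whenever $N(y)\le\delta_0$.

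Let $m$ be a common multiple of the $d_k$, and put $S(y)=\sum_{k\in B}y_k^{2m/d_k}$, so that $N^{2m}\le S$. As long as $N\le\delta_0$, on each piece we have

$$\dot S\le\sum_{k\text{ free}}2m\,N^{2m-d_k}\,KN^{d_k}\le2mnK\,S.$$

Freezing does not increase $S$, and setting a variable of $\vec X$ adds at most $\delta^{2m}$. Hence $S\le ne^{2mnKT}\delta^{2m}$. For small $\delta$, this bound also ensures that $N<\delta_0$ throughout. Thus $|y_j(t)|\le S^{d_j/2m}=O(\delta^{d_j})$, uniformly over all variations.

*Lower bound.* In an optimal derivation, every subtree is optimal for its root. So the multi-index $\alpha$ used at a node labeled $k$ has $\alpha\cdot d=d_k$, and appears in (3). It follows that the closure of $A$ in the limit system $\dot\xi=H(0,r,\xi)$ is still $B$.

The limit system is analytic and has the zero solution, so Lemma A.3 applies to it. We get values $z_i\in(-1,1)$ for $\vec X$ and finitely many freezes under which $\xi_j(t)=c\ne0$. In the original system, use the same freezes and the deviations $\delta z_i$. By continuous dependence on $\delta$, we have $y_j(t)=\delta^{d_j}(c+o(1))$. ∎

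**Theorem 4.1:** *The negation-free causality problem is decidable in exponential time, and is P-complete at equilibria.*

**Proof:** By Theorem 3.2 and monotonicity, it suffices to check that $\vec X$ undermines $\varphi$ and that no set obtained by deleting one member does. This takes polynomially many tests of whether a set $A$ drives an index $j$.

Write $F_j=\sum_{\alpha\in\mathbb N^A}p_\alpha\,x^\alpha$, where each $p_\alpha$ is a polynomial in the variables outside $A$. Then $A$ drives $j$ exactly when $p_\alpha(v(t))\not\equiv0$ for some $\alpha\ne0$. At an equilibrium, $v\equiv u$, so this can be tested in polynomial time.

Otherwise $F(u)\ne0$, and we use the following consequence of [Gabrielov 1999, Theorem 3]. If $p$ and $F$ have degree at most $q\ge n$, and $p(v(t))\not\equiv0$, then $p(v(t))$ vanishes at $t=0$ to order at most $N=n(2nq)^{2n}$. Let $\mathcal D=\sum_iF_i\,\partial/\partial x_i$. Then $p(v(t))\equiv0$ exactly when $(\mathcal D^kp)(u)=0$ for all $k\le N$. These polynomials have degree at most $(N+1)q$, and thus at most exponentially many monomials. Their coefficients have at most exponentially many bits. So the test takes exponential time.

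For hardness, take definite Horn clauses with nonempty bodies over the atoms $1,\dots,n$. Let $F_j$ be the sum of $\prod_{i\in A}x_i$ over the clauses "$A$ implies $j$", and let $u=0$. A set drives $j$ exactly when it contains the body of a clause with head $j$. So $X_1^1=0$ is a cause of $X_n^2=0$ exactly when atom $n$ follows from atom 1. Deciding this is P-complete [Jones and Laaser 1976]. ∎

**Theorem 4.2:** *The causality problem is undecidable for negated conjunctions, even at an equilibrium with $T=2$.*

**Proof:** It is undecidable whether an integer polynomial has an integer root [Matiyasevich 1993]. Every integer is a difference of two nonzero integers, so it is also undecidable whether an integer polynomial $p(N_1,\dots,N_m)$ has a root in nonzero integers.

Given $p$, take dynamical variables $R,U,N_1,\dots,N_m,V_1,\dots,V_m$ with derivative zero. Put $\omega_0=R$ and $\omega_k=RN_k$ for $k\ge1$. Add variables $C_0,S_0,\dots,C_m,S_m,Y$ with

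$$\dot C_k=-\omega_k(S_k-2),\qquad\dot S_k=\omega_k(C_k-2),\qquad\dot Y=qY,$$

where

$$q=p(N)^2+\sum_{k=1}^m(N_kV_k-1)^2+\big((R-6)^2+(U-2)^2-1\big)^2+\sum_{k=0}^m\big((C_k-2)^2+(S_k-2)^2-1\big)^2 .$$

Note that $q>0$ whenever some variable other than $Y$ is zero. The context is the origin, which is an equilibrium. Let $\vec X$ consist of all the variables at time 1, and let $\varphi=\neg\psi$, where $\psi$ is

$$\bigwedge_{t\in\{1,2\}}\Big(Y^t=1\ \wedge\ \bigwedge_{k=0}^m(C_k^t=3\wedge S_k^t=2)\Big).$$

Suppose that $p$ has a root in nonzero integers. At time 1, set $N$ to this root, $V_k=1/N_k$, $R=2\pi$, $C_k=3$, $S_k=2$, and $Y=1$, and choose $U$ so that $q=0$. Then $q$ remains 0 and $\psi$ holds. So $\vec X$ satisfies AC2.

Conversely, suppose that a variation of some $\vec X'\subseteq\vec X$ makes $\psi$ true. Then $Y$ is not frozen in $(1,2]$, since it would remain 0 afterward. Hence $1=Y(2)=\exp\int_1^2q$, and $q=0$ on every piece in $(1,2)$. It follows that no other variable is frozen on such a piece. Nor is one zero at any time $r\in[1,2)$, since the right limit of $q$ at $r$ would then be positive.

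Variables at time 1 outside $\vec X'$ are zero, so $\vec X'=\vec X$. Nothing is frozen in $(1,2)$, and $\psi$ rules out freezing $C_k$ or $S_k$ at time 2. So each oscillator returns to its starting point in unit time, and $\omega_k\in2\pi\mathbb Z$ for all $k$. Since $q=0$, we have $5\le R\le7$, so $R=2\pi$. Thus $N$ is a root of $p$ in nonzero integers.

Therefore $\vec X$ is a cause of $\varphi$ exactly when $p$ has such a root. ∎

**Theorem 5.1:** *If $F$ is locally Lipschitz, each outcome stays in a compact subset of $D$, and $\varphi$ is topologically closed, then every set satisfying AC1 and AC2 contains a finite cause.*

**Proof:** Let $I$ be a witness for $\vec X$, with outcome $x$. Since $\varphi$ is topologically closed, there are finitely many times such that every trajectory close enough to $x$ at those times violates $\varphi$. Make these times breakpoints. Let $I_h$ be the restriction of $I$ to a finite grid of mesh $h$ that contains all the breakpoints. We claim that for small $h$, the intervention $I_h$ has an outcome $x^h$, and that $x^h\to x$ at every breakpoint as $h\to0$.

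Consider a piece $(a,b)$ with $x^h(a)\to x(a)$. By the compactness assumption, $x$ is uniformly continuous on $(a,b)$. Before the first grid point $a'>a$, the state $x^h$ moves by $O(h)$. At $a'$ the prescribed coordinates are set correctly, so $|x^h(a')-x(a')|\to0$.

As long as $x^h$ then stays in a fixed compact neighborhood of the trajectory $x$, its prescribed coordinates are uniformly within $o(1)$ of those of $x$, because they are reset at each grid point. By Gronwall's inequality, the same holds for the free coordinates. So $x^h$ does stay in that neighborhood, and its left limit at $b$ converges to that of $x$. Since $I_h$ and $I$ agree at time $b$, we get $x^h(b)\to x(b)$. The claim follows by induction over the pieces.

For small $h$, then, $I_h$ is a witness for the finite set of members of $\vec X$ that lie on the grid. A minimal subset of this set satisfying AC2 is a cause. ∎

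**Theorem 5.2:** *Conditions (a)–(d) on $C^\mu$ are equivalent.*

**Proof:** If $F$ is in $C^\mu$, then so are $v$ and the restrictions of $g$ to the sets $\Omega\cap(\mathbb R\times E_A)$. Thus (a) implies (Q). This is the only consequence of analyticity used in proving Theorem 3.2, so (a) implies (b). As in Corollary 3.3, (b) implies (c) and (d).

Now suppose that (a) fails, and fix $k\ge1$. By squaring and translating a compactly supported function, we get a nonzero $\beta\ge0$ in $C^\mu$ whose support lies in $(\pi/2+k\pi,\,c)$ for some $c$. Consider

$$\dot X=1,\qquad\dot Z=\frac1{1+X^2},\qquad\dot Y=\beta(Z),$$

with context 0 and an integer horizon $T>4c/\pi$. The actual trajectory is $X=t$, $Z=\arctan t$, $Y=0$.

Consider a variation of a set of at most $k$ instants of $X$. In its outcome, $X(t)=t$ except on at most $k$ intervals. Each of these starts at one of the given instants, and $X$ increases at unit speed on it. While $Z$ is free, the deviation $Z-\arctan t$ is constant outside these intervals, and grows by less than $\int_{\mathbb R}dX/(1+X^2)=\pi$ on each of them. Freezing $Z$ resets the deviation to 0. Hence $Z<\pi/2+k\pi$ throughout, and $Y^T=0$.

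On the other hand, if we set $X$ to 0 at times $1,\dots,T-1$, then $Z$ increases continuously from 0 to $\pi T/4>c$, so $Y^T>0$. Some subset of these instants is therefore a cause of $Y^T=0$, and it has more than $k$ members. Since $k$ was arbitrary and $n=3$, (d) fails.

In the same system, $X^1=1$ is a cause of $Z^2=\arctan2$, as witnessed by $X^1\gets0$. Also, $Z^2=\arctan 2$ is a cause of $Y^T=0$, as witnessed by setting $Z^2$ to a point where $\beta>0$. But we have just shown that $X^1=1$ is not a cause of $Y^T=0$. So (c) fails. ∎
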